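# Exact Sum Secure Degrees of Freedom of the Generic $K$-User $M\times N$ Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider the $K$-user Gaussian interference channel with confidential messages in which every transmitter has $M$ antennas and every receiver has $N$. For all $K\ge2$, all $M$ and $N$, and almost all real channel gains (known to every node), we determine the sum secure degrees of freedom (DoF) in closed form. If $M^2+N^2\le (K-1)MN$, the optimum is $\frac{N(KM-N)}{KM+(K-1)N}$ per user. Outside this range it is an explicit piecewise linear function of $(M,N)$. Earlier exact results covered the cases $M=N=1$ and $K=2$. The optimum is attained with strong secrecy, even on a constant channel, and the converse holds under weak secrecy for any fixed number of frequency slots. For a multi-antenna external eavesdropper with known generic gains, we show that the optimum is the value of a finite linear program, which we solve explicitly for a range of antenna numbers.

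## I. INTRODUCTION

Interference alignment [1] has become a basic tool for information theoretic secrecy in wireless networks. Koyluoglu, El Gamal, Lai and Poor [2], [3] combined it with random binning. They obtained $\frac{K-2}{2K-2}$ secure degrees of freedom (DoF) per user in the frequency selective single-antenna interference channel with confidential messages. Xie and Ulukus [4] added structured jamming and proved that the optimum for generic constant gains is $\frac{K-1}{2K-1}$. An eavesdropper with unknown gains was treated in [5]. With multiple antennas, Banawan and Ulukus [6] solved the two-user channel with confidential messages. Exact results are also known for the wiretap channel with a helper [7] and the two-user multiple access wiretap channel [8].

We know of no corresponding result for three or more multi-antenna users. One cannot apply [4] by regarding each antenna as a user, because an unintended receiver processes its antennas jointly. Moreover, the problem without secrecy already has two regimes. In one, the DoF are piecewise linear in the antenna numbers [9], [10]. In the other, the value $MN/(M+N)$ is achievable [11], [12], and the converses in [11]–[13] cover particular ranges of antenna ratios.

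In this work, we find the exact sum secure DoF with confidential messages for every $K$, $M$ and $N$ and almost all gains (Theorem 3). For $M=N=1$ the formula gives the value of [4], which exceeds that of [2]. For $K=2$ it gives the sum DoF of [6]. We then add an external eavesdropper with any number of antennas, assuming that its gains are known.

The converse combines the secrecy penalty and helper bounds of [4] with a quantized form of the finiteness theorem of Anantharam, Jog and Nair [14]. We prove that form by the critical subspace induction used in [14], [15]. The main new step is in the achievability proof. We align only the interference, and we do not design the jamming directions. A symmetry argument shows that generic direct links place the undecoded streams where they are needed for secrecy. This argument uses fixed cross links and varying direct links, as in ergodic alignment [16]. We reproduce that situation on a constant channel by real interference alignment [17], with a different evaluation point in each time slot. Complete proofs are in Section VI.

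## II. SYSTEM MODEL

### A. $K$-User Gaussian Interference Channel with Confidential Messages

Let $K\ge2$, $\mathcal K=\{1,\dots,K\}$ and $q=K-1$. In frequency slot $f\in\{1,\dots,F\}$ and time slot $t\in\{1,\dots,n\}$, receiver $i$ observes

$$Y_i(f,t)=\sum_{k=1}^K H_{ik}(f)X_k(f,t)+Z_i(f,t). \tag{1}$$

Here $X_k(f,t)\in\mathbb R^M$, $H_{ik}(f)\in\mathbb R^{N\times M}$, and the noise entries are independent $\mathcal N(0,1)$. The gains are drawn once from a joint density, stay fixed, and are known to all nodes. The number $F\ge1$ is arbitrary but does not depend on the power. The case $F=1$ is the constant channel.

The messages $W_k$ are independent and uniform on sets $\mathcal W_k$. Each encoder may use private randomness, and satisfies $\frac1{nF}\sum_{f,t}\mathbb E\|X_k(f,t)\|^2\le P$. We write $\mathbf X_k$ and $\mathbf Y_i$ for whole blocks.

A rate tuple is *achievable* if for every $\epsilon>0$ some code has $\frac1{nF}\log|\mathcal W_k|\ge R_k-\epsilon$ for all $k$, error probabilities at most $\epsilon$, and

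$$\tfrac1{nF}I(W_{\mathcal K-i};\mathbf Y_i)\le\epsilon\quad\text{for all }i\in\mathcal K. \tag{2}$$

The secrecy is *strong* if (2) holds without the factor $1/nF$.

We say that the network has *exactly $\eta$ secure DoF per user* if both of the following hold as $P\to\infty$.

1) Every achievable tuple has $\sum_kR_k\le\frac{K\eta}2\log P+o(\log P)$.

2) Equal rates $R_k=\frac\eta2\log P-o(\log P)$ are achievable with strong secrecy.

### B. $K$-User Gaussian Interference Channel with an External Eavesdropper

An eavesdropper $e$ with $E$ antennas observes (1) with $i=e$ and $H_{ek}(f)\in\mathbb R^{E\times M}$. These gains have a joint density with the others and are also known to all nodes. The requirement is

$$\tfrac1{nF}I(W_{\mathcal K};\mathbf Y_e)\le\epsilon. \tag{3}$$

It may be imposed alone or together with (2). The other definitions are unchanged.

## III. THE $K$-USER GAUSSIAN INTERFERENCE CHANNEL WITH CONFIDENTIAL MESSAGES

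We first reduce the problem to one about subspaces. Fix a frequency slot and drop its index. Call a family of gains *generic* if its entries are algebraically independent over $\mathbb Q$, which holds almost surely. For $x=(x_1,\dots,x_K)$, the interference at receiver $i$ is

$$A_ix=\sum_{k\ne i}H_{ik}x_k .$$

A *product subspace* is a space $V=V_1\oplus\dots\oplus V_K$ with $V_k\subseteq\mathbb C^M$. Its *type* is

$$(s,a)=\Big(\frac1K\sum_k\dim V_k,\ \frac1K\sum_i\dim A_iV\Big).$$

Let $\Pi$ be the convex hull of the finitely many types. By Lemma 6 below, it is the same for all generic gains.

*Lemma 1:* Almost surely, the network with confidential messages has exactly $\eta$ secure DoF per user, where $\eta$ is the largest $d$ for which some $(s,a)\in\Pi$ satisfies

$$d\le N-a, \tag{4}$$

$$Kd\le Ks-a,\qquad qd\le(KM-N)^+. \tag{5}$$

*Proof:* See Sections VI.C and VI.D. ∎

To see the idea, take $K=3$, $M=2$, $N=1$ and eight time slots. Suppose for the moment that the direct links vary across the slots while the cross links do not. All transmit antennas use one three-dimensional subspace of $\mathbb R^8$, so each user sends six streams. The interference occupies three dimensions at each receiver. Each receiver can therefore extract five combinations of its own six streams. These carry the message, and the sixth dimension is filled at random.

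Receiver 1 has eight equations in eighteen streams. The ten dimensions that it misses are just enough to hide the five message symbols of each other user. The proof shows that they do hide them, which gives $5/8$ secure DoF per user.

To describe $\Pi$, we define a set $\mathcal R\subseteq[0,\infty]$ of antenna ratios, with the convention $1/\infty=0$. For $K=2$, let $\mathcal R=\{0,1,\infty\}$. For $K\ge3$, put $r_0=\infty$ and $r_{p+1}=q-1/r_p$, and let

$$\mathcal R=\{r_p,\,1/r_p:\ p\ge0\}\ \cup\ \{r>0:\ r+1/r\le q\}.$$

The $r_p$ decrease to the larger root of $r+1/r=q$. Thus $\mathcal R$ is closed, and its largest finite element is $q$. The same ratios appear in the problem without secrecy [9], [10]. Define

$$\rho_-=\max\{r\in\mathcal R:r\le N/M\},\qquad \rho_+=\min\{r\in\mathcal R:r\ge N/M\}.$$

*Lemma 2:* Let $0\le s\le M$ and $a\ge0$. There is a point $(s',a')\in\Pi$ with $s'\ge s$ and $a'\le a$ if and only if

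$$a\ge\rho_-s\qquad\text{and}\qquad (N-a)/\rho_+\le M-s. \tag{6}$$

*Proof:* See Section VI.E. ∎

The two lemmas give our main result.

*Theorem 3:* For all $K\ge2$ and $M,N,F\ge1$, the interference channel with confidential messages almost surely has exactly

$$\boxed{\ \eta=\min\left\{\frac{N(K-\rho_-)}{K+(K-1)\rho_-},\ \frac{(KM-N)^+}{K-1+K/\rho_+}\right\}\ } \tag{7}$$

secure DoF per user. If $N/M\in\mathcal R$, and in particular if $M^2+N^2\le(K-1)MN$, then

$$\eta=\frac{N(KM-N)}{KM+(K-1)N}. \tag{8}$$

*Proof:* See Section VI.F. ∎

For $M=N$, the sum secure DoF are $MK(K-1)/(2K-1)$. For $K=2$, the value per user is $\min\{N/3,(2M-N)^+\}$ when $M\le N$, and $\min\{N,(2M-N)/3\}$ when $M\ge N$. Some three-user values follow.

| $(M,N)$ | $(1,1)$ | $(1,2)$ | $(2,1)$ | $(2,3)$ | $(3,2)$ | $(3,5)$ | $(5,3)$ |
|---|---|---|---|---|---|---|---|
| $\eta$ | $2/5$ | $2/7$ | $5/8$ | $3/4$ | $14/13$ | $8/7$ | $24/13$ |

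The first two entries show that more receive antennas can lower the secure DoF, since they also help each receiver to eavesdrop.

## IV. THE $K$-USER GAUSSIAN INTERFERENCE CHANNEL WITH AN EXTERNAL EAVESDROPPER

An external eavesdropper adds one coordinate to the type. Put $A_ex=\sum_kH_{ek}x_k$ and $b=\dim A_eV$. Let $\Pi_E$ be the convex hull of the types $(s,a,b)$ of all product subspaces. For generic gains, this polytope depends only on $K,M,N,E$.

*Theorem 4:* Suppose the eavesdropper's gains are known. Under (3) alone, the network almost surely has exactly $\eta$ secure DoF per user, where $\eta$ is the largest $d$ for which some $(s,a,b)\in\Pi_E$ satisfies (4) and

$$Kd\le Ks-b. \tag{9}$$

Under (2) and (3) together, the same holds with (4), (5) and (9).

*Proof:* See Sections VI.C and VI.D. ∎

We do not have a closed form for this linear program for all antenna numbers. The following cases are explicit.

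*Proposition 5:* In Theorem 4, suppose that $N/M\in\mathcal R$, and put

$$g(x)=\frac{N(KM-x)}{KN+KM-x}.$$

1) If $E\le N$, the value under (2) and (3) together is $g(N)$, which equals (8).

2) Suppose that $E\in\{M,2M,\dots,KM\}$ or $KM^2+E^2\le KME$. Then the value is $g(E)$ under (3) alone, and $g(\max\{E,N\})$ under both requirements.

*Proof:* See Section VI.G. ∎

For these ratios, therefore, a known eavesdropper with at most $N$ antennas costs no DoF once the messages are confidential.

## V. CONCLUSIONS

We have determined the sum secure DoF of the $K$-user $M\times N$ Gaussian interference channel with confidential messages, for almost all gains under full channel knowledge. The answer is governed by how far the cross links allow interference to be compressed. It is the same for weak and strong secrecy, and for every fixed number of frequency slots. Networks whose users have different antenna numbers, and eavesdroppers with unknown gains, are not covered here.

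## VI. APPENDIX

We treat all the secrecy requirements together, taking $E=0$ when there is no eavesdropper. A *listener* is a receiver $i$ if (2) is imposed, or the eavesdropper $e$ if (3) is imposed. The users to be hidden from listener $j$ form the set $\mathcal U_j$, where $\mathcal U_i=\mathcal K-i$ and $\mathcal U_e=\mathcal K$.

A point $(s',a',b')$ *dominates* $(s,a,b)$ if $s'\ge s$, $a'\le a$ and $b'\le b$. Passing to a dominating point preserves (4), (5) and (9). By the separating hyperplane theorem, $(s,a,b)$ is dominated by a point of a given polytope if and only if, for all $\alpha,\beta,\gamma\ge0$, the value $\alpha s-\beta a-\gamma b$ is at most the maximum of this functional on the polytope.

### A. Canonical Subspaces

The next lemma is the usual uniqueness argument for Harder–Narasimhan filtrations. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the cross gains and the eavesdropper's gains. These are assumed generic, and here they may be complex. A permutation $\pi$ of $\mathcal K$ defines an automorphism $\sigma_\pi$ of $\mathbb F$ by $H_{ik}\mapsto H_{\pi(i)\pi(k)}$ and $H_{ek}\mapsto H_{e\pi(k)}$.

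*Lemma 6:* The set of types is the same for all generic gains. For $\alpha,\beta,\gamma\ge0$, there is a largest product subspace $V$ maximizing $\alpha s-\beta a-\gamma b$. Each $V_k$ has a basis in $\mathbb F^M$, and $\sigma_\pi(V_k)=V_{\pi(k)}$ as subspaces of $\mathbb F^M$. Moreover, $\dim V_k=s$ and $\dim A_iV=a$ for all $k,i\in\mathcal K$.

*Proof:* An automorphism $\sigma$ of $\mathbb C$, applied entrywise, maps product subspaces for the gains $H$ bijectively to those for $\sigma(H)$. It preserves inclusions and types. Every bijection between finite algebraically independent sets extends to an automorphism of $\mathbb C$. This proves the first claim.

For every linear map $A$,

$$\dim A(V+V')+\dim A(V\cap V')\le\dim AV+\dim AV',$$

with equality when $A$ is the identity. Hence the sum of two maximizers is a maximizer, and a largest one exists.

Every automorphism of $\mathbb C$ that fixes $\mathbb F$ pointwise fixes this largest maximizer. It therefore fixes the reduced echelon basis of each $V_k$, so the entries of that basis lie in $\mathbb F$.

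Finally, extend $\sigma_\pi$ to $\mathbb C$ and put $V'_{\pi(k)}=\sigma_\pi(V_k)$. Then $A_{\pi(i)}V'=\sigma_\pi(A_iV)$ and $A_eV'=\sigma_\pi(A_eV)$. The bijection $V\mapsto V'$ preserves inclusions and types, so it fixes the largest maximizer. The remaining claims follow. ∎

We call these largest maximizers *canonical*. Every point of $\Pi_E$ is dominated by a convex combination of canonical types. The whole space is canonical, with type $(M,\min\{N,qM\},\min\{E,KM\})$.

### B. An Entropy Inequality

For a random vector $U\in\mathbb R^r$, write $\mathsf H(U)=H(\lfloor U\rfloor)$, with the floor taken entrywise. The Gaussian maximum entropy bound gives

$$\mathsf H(U)\le\frac r2\log\big(1+\mathbb E\|U\|^2/r\big)+O(r). \tag{10}$$

For a fixed matrix $B$, the value of $\lfloor U\rfloor$ leaves boundedly many possibilities for $\lfloor BU\rfloor$. Hence a fixed injective linear map, such as a change of basis, changes $\mathsf H$ by $O(1)$.

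*Lemma 7:* Let $A_1,\dots,A_p$ be real linear maps on $\mathbb R^{M_1}\oplus\dots\oplus\mathbb R^{M_K}$, and let $\alpha_k,\beta_j\ge0$. Let $\mu$ be the maximum over real product subspaces of

$$w(V)=\sum_k\alpha_k\dim V_k-\sum_j\beta_j\dim A_jV .$$

There is a constant $c$ such that all independent $X_k\in\mathbb R^{M_k}$ with finite second moments satisfy

$$\sum_k\alpha_k\mathsf H(X_k)-\sum_j\beta_j\mathsf H(A_jX)\le\frac\mu2\log(1+\mathbb E\|X\|^2)+c. \tag{11}$$

*Proof:* We use induction on $\sum_kM_k$, discarding components with $M_k=0$. Total dimension zero is trivial. Note that $\mu\ge w(0)=0$.

Only finitely many dimension vectors occur. So the weights $(\alpha,\beta)\ge0$ for which a given subspace is a maximizer form a pointed polyhedral cone, on which $\mu$ is linear. Inequalities of the form (11) can be added within such a cone. It therefore suffices to treat weights on an extreme ray of one of these cones.

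*Case 1: some maximizer $V$ is neither zero nor the whole space.* Write $X=X'+X''$ with $X'\in V$ and $X''\in V^\perp$, and let $T=\lfloor X''\rfloor$. Since $V$ is a product subspace, the $X''_k$ are independent, and the $X'_k$ are independent given $T$. Let $\bar A_j$ be $A_j$ followed by orthogonal projection onto $(A_jV)^\perp$. Then

$$\mathsf H(X_k)\le\mathsf H(X_k'')+\mathsf H(X_k'\mid T)+O(1),$$

$$\mathsf H(A_jX)\ge\mathsf H(\bar A_jX'')+\mathsf H(A_jX'\mid T)-O(1).$$

The first line follows from the chain rule and independence. For the second, $\lfloor A_jX\rfloor$ and $T$ each determine $\lfloor\bar A_jX''\rfloor$ up to boundedly many values. This gives $\mathsf H(A_jX)\ge\mathsf H(\bar A_jX'')+\mathsf H(A_jX\mid T)-O(1)$. Given $T$, the vectors $A_jX$ and $A_jX'$ differ by a known vector plus a bounded one, and the second line follows.

For the maps $A_j$ restricted to $V$, the maximum of $w$ is $\mu$. For the maps $\bar A_j$ on $V^\perp$, a product subspace $V''$ has value $w(V+V'')-w(V)\le0$, so the maximum is $0$. Apply the induction hypothesis to $X''$, and to $X'$ given each value of $T$. Adding the results and using Jensen's inequality gives (11).

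*Case 2: every maximizer is zero or the whole space.* Apart from vanishing weights, the only nontrivial constraint of the cone that can be tight is the tie between these two subspaces. On an extreme ray, therefore, at most two weights are nonzero, and if two are nonzero then the tie holds.

If all $\beta_j$ vanish, (11) follows from (10). If all $\alpha_k$ vanish, its left side is nonpositive. There remains the case of one positive $\alpha_k$ and one positive $\beta_j$, where the whole space has value $\mu=0$.

The summand $\mathbb R^{M_k}$ has value at least that of the whole space. It is thus a nonzero maximizer, so it is the whole space. Now $\ker A_j$ is a product subspace, of value $\alpha_k\dim\ker A_j\le0$. Hence $A_j$ is injective, the tie gives $\alpha_k=\beta_j$, and the left side of (11) is $O(1)$. ∎

### C. Converse for Lemma 1 and Theorem 4

Put $\bar n=nF$ and $\ell=\frac12\log P$, with $P\ge2$. The constants in $O(\bar n)$ may depend on the gains but not on $n$, $P$ or the code. Given an achievable tuple, take a code with $\epsilon\le1/(2\log P)$. Fano's inequality first gives $H(W_i)=O(\bar n\log P)$, and then $H(W_i\mid\mathbf Y_i)=O(\bar n)$.

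Define, slot by slot,

$$\hat{\mathbf X}_k=\lfloor\mathbf X_k\rfloor,\quad \mathbf T_i=\lfloor A_i\hat{\mathbf X}\rfloor,\quad \hat{\mathbf Y}_i=\mathbf T_i+\lfloor H_{ii}\hat{\mathbf X}_i\rfloor,\quad \hat{\mathbf Y}_e=\lfloor A_e\hat{\mathbf X}\rfloor .$$

The difference $\mathbf Y_j-\hat{\mathbf Y}_j$ is the noise plus a vector with bounded entries. By (10), $H(\hat{\mathbf Y}_j\mid\mathbf Y_j)=O(\bar n)$. Also,

$$I(W_i;\mathbf Y_i\mid\hat{\mathbf Y}_i)\le h(\mathbf Y_i-\hat{\mathbf Y}_i)-h(\mathbf Z_i)=O(\bar n).$$

Consequently, for each user $i$ and each listener $j$,

$$H(W_i\mid\hat{\mathbf Y}_i)=O(\bar n),\qquad I(W_{\mathcal U_j};\hat{\mathbf Y}_j)=O(\bar n).$$

Since $\mathbf T_i$ is independent of $(W_i,\hat{\mathbf X}_i)$,

$$H(\hat{\mathbf Y}_i)\ge I(W_i;\hat{\mathbf Y}_i)+H(\hat{\mathbf Y}_i\mid W_i,\hat{\mathbf X}_i)\ge H(W_i)+H(\mathbf T_i)-O(\bar n). \tag{12}$$

Since $\hat{\mathbf X}$ determines every $\hat{\mathbf Y}_j$, we have $H(W_{\mathcal K}\mid\hat{\mathbf X})=O(\bar n)$. So each listener satisfies

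$$H(W_{\mathcal U_j})\le H(\hat{\mathbf X}\mid\hat{\mathbf Y}_j)+O(\bar n)=H(\hat{\mathbf X})-H(\hat{\mathbf Y}_j)+O(\bar n). \tag{13}$$

By (10) and (12),

$$H(W_i)\le\bar nN\ell-H(\mathbf T_i)+O(\bar n). \tag{14}$$

If (2) is imposed, (12) and (13) give

$$H(W_{\mathcal K})\le H(\hat{\mathbf X})-H(\mathbf T_i)+O(\bar n). \tag{15}$$

The matrix $[H_{i1}\cdots H_{iK}]$ has full rank. In each slot, the output $\hat Y_i$ and $(KM-N)^+$ suitable input coordinates therefore leave boundedly many values for $\hat X$. Under (2), the bounds (13) and (10) thus also give

$$H(W_{\mathcal K-i})\le\bar n(KM-N)^+\ell+O(\bar n). \tag{16}$$

Now put

$$(\hat s,\hat a,\hat b)=\frac1{\bar n\ell}\Big(\frac1KH(\hat{\mathbf X}),\ \frac1K\sum_iH(\mathbf T_i),\ H(\hat{\mathbf Y}_e)\Big).$$

Order the $\bar n$ slots and expand each entropy by the chain rule. Condition each term on all earlier quantized inputs. This leaves $H(\hat{\mathbf X})$ unchanged and can only lower the other entropies. Under this conditioning, the current inputs of the $K$ users are still independent.

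Apply Lemma 7 in each slot with weights $\alpha/K$ on the inputs, $\beta/K$ on the maps $A_i$, and $\gamma$ on $A_e$. Every frequency slot has the same polytope $\Pi_E$, which contains the types of the real product subspaces. Jensen's inequality and the power constraint give, for fixed $\alpha,\beta,\gamma\ge0$,

$$\alpha\hat s-\beta\hat a-\gamma\hat b\le\max_{\Pi_E}(\alpha s-\beta a-\gamma b)+O(1/\ell). \tag{17}$$

Take any sequence $P\to\infty$ along which $\sum_kR_k/(K\ell)$ converges to some $d$. By (10), we may assume that $(\hat s,\hat a,\hat b)$ converges as well. By (17), its limit is dominated by a point of $\Pi_E$.

Averaging (14) over $i$ shows that this point satisfies (4). Under (2), averaging (15) and (16) gives (5). Under (3), the bound (13) with $j=e$ gives (9). ∎

### D. Achievability for Lemma 1 and Theorem 4

We may code separately in each frequency slot, so let $F=1$. Let $d$ be the value of the relevant linear program, and assume $d>0$.

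*Step 1: choice of the type.* The program has rational data. Hence $d$ is rational and is attained at a rational convex combination $(s,a,b)$ of canonical types.

For a product subspace $V$, the number $Ks-a$ is the average of $\dim(V\cap\ker A_i)$, and $Ks-b=\dim(V\cap\ker A_e)$. Both are largest for the whole space. Move $(s,a,b)$ along the segment toward the type of the whole space, stopping when $a=N-d$ or at the end of the segment. All constraints remain true, and the convex combination remains rational.

When (2) is imposed, the resulting point satisfies

$$s\ge d,\qquad s+a\ge N,\qquad Ks\ge N+qd. \tag{18}$$

The first inequality follows from (5). If $a=N-d$, the second follows from the first, and the third is $Kd\le Ks-a$. Otherwise $s=M$ and $a=qM$, and both follow from $0<qd\le KM-N$.

Choose $L$ such that $dL$ is an integer and $(s,a,b)$ is the average type of $L$ canonical subspaces $V^{(1)},\dots,V^{(L)}$.

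*Step 2: a formal channel with $L$ slots.* Regard the generators of $\mathbb F$ as indeterminates. Introduce vectors $\theta_1,\dots,\theta_L$ of length $L$. For each $k$, also introduce $(N-d-a)L$ vectors $\phi_{k,p}$ of length $NL$. All their entries are new indeterminates, and $\mathbb G_0$ denotes the resulting field of rational functions. Over $\mathbb G_0$, define

$$S_k=\bigoplus_{l=1}^LV_k^{(l)}\otimes\theta_l,\qquad S=\bigoplus_kS_k,\qquad I_k=A_kS+\operatorname{span}_p\{\phi_{k,p}\},$$

where the maps $A_j$ act slot by slot. The $\theta_l$ form a basis, so Lemma 6 gives

$$\dim S_k=sL,\quad\dim A_kS=aL,\quad\dim A_eS=bL,\quad\dim I_k=(N-d)L .$$

For each user $k$ and slot $t\in[L]=\{1,\dots,L\}$, let $D_{kt}$ be an $N\times M$ matrix of further indeterminates. Put $D_k=\operatorname{diag}(D_{k1},\dots,D_{kL})$. List all the indeterminates as $\xi=(\xi_1,\dots,\xi_\nu)$, and extend scalars to $\mathbb G=\mathbb Q(\xi)$. The formal channel is

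$$y_i=D_ix_i+A_ix,\qquad y_e=A_ex .$$

Let the columns of $B_k$ be a basis of $S_k$, and let $U_k$ be a $dL\times NL$ matrix with kernel $I_k$. After clearing denominators, both have entries in $\mathbb Z[\xi]$. With $x_k=B_ku_k$, write $y_j=G_ju$. Receiver $k$ can compute

$$v_k=U_ky_k=U_kD_kB_ku_k,$$

which depends only on $u_k$.

*Step 3: the secrecy rank condition.* We claim that for each listener $j$,

$$\operatorname{rank}\big(u\mapsto(y_j,v_{\mathcal U_j})\big)=\operatorname{rank}G_j+|\mathcal U_j|\,dL. \tag{19}$$

We first give a criterion for surjectivity. Let $\Lambda$ be a subspace of $\bigoplus_{(k,t)\in\mathcal K\times[L]}(\mathbb G_0^M\oplus\mathbb G_0^N)$, with elements written $(x,z)$. For $\mathcal T\subseteq\mathcal K\times[L]$, let $r(\mathcal T)$ be the dimension of the projection of $\Lambda$ onto the summands in $\mathcal T$. Suppose that

$$r(\mathcal T)\ge N|\mathcal T|\quad\text{for all }\mathcal T. \tag{20}$$

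Then, over $\mathbb G$, the map $(x,z)\mapsto(D_kx_k+z_k)_{k\in\mathcal K}$ sends $\Lambda$ onto $\mathbb G^{KNL}$.

To prove this we use Rado's theorem [18]. It states that a finite family of finite sets of vectors has linearly independent representatives if every $p$ of the sets together span dimension at least $p$. Apply it to $N$ copies of the set of coordinate functionals of each summand, restricted to $\Lambda$.

By (20), we obtain $N\times(M+N)$ matrices $[C'_{kt}\ C''_{kt}]$ whose direct sum is surjective on $\Lambda$. Surjectivity is a Zariski open condition and $\mathbb G_0$ is infinite, so we may take every $C''_{kt}$ invertible. The substitution $D_{kt}=(C''_{kt})^{-1}C'_{kt}$ then gives a surjective map. Some maximal minor is therefore a nonzero polynomial in the $D_{kt}$, which proves the criterion.

We apply the criterion to

$$\Lambda_i=\{(x,z):x\in S,\ z_i=A_ix,\ z_k\in I_k\text{ for }k\ne i\},$$

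$$\Lambda_e=\{(x,z):x\in S,\ A_ex=0,\ z_k\in I_k\text{ for all }k\}.$$

Symmetry reduces (20) to a few cases. Let $\pi$ permute the users and $\kappa$ the slots. Extend $\sigma_\pi$ to $\mathbb G_0$ by $\theta_l(t)\mapsto\theta_l(\kappa(t))$ and $\phi_{k,p}(t)\mapsto\phi_{\pi(k),p}(\kappa(t))$. Apply this automorphism entrywise, and move summand $(k,t)$ to position $(\pi(k),\kappa(t))$.

By Lemma 6, this semilinear bijection maps $S_k$ to $S_{\pi(k)}$ and $I_k$ to $I_{\pi(k)}$. It maps $\Lambda_i$ to $\Lambda_{\pi(i)}$ and $\Lambda_e$ to itself. Hence the function $r$ of $\Lambda_e$ is invariant under all $(\pi,\kappa)$, and that of $\Lambda_i$ is invariant under those with $\pi(i)=i$.

The function $r(\mathcal T)-N|\mathcal T|$ is submodular, so the union of its minimizers is a minimizer. This union is invariant. It is therefore enough to check (20) on nonempty invariant sets. There are three for $\Lambda_i$ and one for $\Lambda_e$.

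| Space | $\mathcal T$ | $r(\mathcal T)/L$ | Required lower bound |
|---|---|---|---|
| $\Lambda_i$ | $\{i\}\times[L]$ | $s+a$ | $N$ |
| $\Lambda_i$ | $(\mathcal K-i)\times[L]$ | $q(s+N-d)$ | $qN$ |
| $\Lambda_i$ | $\mathcal K\times[L]$ | $Ks+q(N-d)$ | $KN$ |
| $\Lambda_e$ | $\mathcal K\times[L]$ | $Ks-b+K(N-d)$ | $KN$ |

The first three bounds are (18), and the last is (9).

Now apply $U_k$ to the $k$th output of the surjective map, for each $k\in\mathcal U_j$. This removes $z_k$ and leaves $v_k$. For $\Lambda_i$, the $i$th output is $y_i$, so $u\mapsto(y_i,v_{\mathcal K-i})$ is onto. For $\Lambda_e$, the map $u\mapsto v_{\mathcal K}$ is onto even when restricted to $\ker G_e$. In both cases (19) follows. In particular, each map $u_k\mapsto v_k$ has rank $dL$.

*Step 4: realization on the constant channel.* We use the theorem of Kleinbock and Margulis [19] in the following form. Let $1,f_1,\dots,f_r$ be linearly independent real polynomials on $\mathbb R^\nu$. For almost every $\zeta\in\mathbb R^\nu$, only finitely many integer vectors $(p_0,\dots,p_r)$ with $(p_1,\dots,p_r)\ne0$ satisfy

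$$\Big|p_0+\sum_{j=1}^rp_jf_j(\zeta)\Big|\le\Big(\max_{j\ge1}|p_j|\Big)^{-r-1}.$$

Applied to monomials, it shows that almost every $\zeta$ has the following property. For each $m'$ there is $c>0$ such that

$$|p(\zeta)|\ge c\,Q^{-(m')^\nu} \tag{21}$$

for all $Q\ge1$ and all nonzero $p\in\mathbb Z[\xi]$ with degree below $m'$ in each variable and coefficients in $[-Q,Q]$.

For each $t\in[L]$, define a point $\zeta^{(t)}\in\mathbb R^\nu$ as follows. The cross gains and the eavesdropper's gains take their true values. For each $k$, the matrix $D_{kt}$ takes the true value $H_{kk}$. All other indeterminates, including $D_{kt'}$ for $t'\ne t$, take auxiliary real values. By Fubini's theorem, for almost every channel the auxiliary values can be chosen so that every $\zeta^{(t)}$ satisfies (21).

Fix $m$. Let the entries of all the $u_k$ be independent and uniform on the integer polynomials with degree below $m$ in each variable and coefficients in $[-Q,Q]$. There is a constant $c_0$, independent of $m$ and $Q$, such that the entries of $x_k$, $y_j$ and $v_k$ have degree below $m+c_0$ in each variable. Their coefficients are $O(Q)$. From here on, implied constants may depend on $m$ and the channel but not on $Q$. Put

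$$J=m^\nu,\qquad J'=(m+c_0)^\nu .$$

In slot $t$, transmitter $k$ sends $Q^{J'+1}$ times the value of $x_k(t)$ at $\zeta^{(t)}$. By the choice of $\zeta^{(t)}$, node $j$ observes $Q^{J'+1}$ times the value of $y_j(t)$ at $\zeta^{(t)}$, plus noise. The inputs are $O(Q^{J'+2})$, so the power constraint holds with

$$\log Q=\frac{\log P}{2(J'+2)}-O(1). \tag{22}$$

By (21), distinct possible polynomials at a receive antenna give signal points whose distance is at least a constant times $Q$. Receiver $k$ thus recovers the polynomial vector $y_k$ with error probability tending to zero as $Q\to\infty$. It applies $U_k$ in $\mathbb Z[\xi]$ to obtain an estimate $\hat v_k$ of $v_k$.

Let $\Phi u$ be any collection of entries of the $y_j$ and $v_k$, and let $r$ be the rank of $\Phi$ over $\mathbb G$. Then

$$rJ\log Q\le H(\Phi u)\le rJ'\log Q+O(1). \tag{23}$$

For the upper bound, $r$ suitable entries of $\Phi u$ determine the others. For the lower bound, choose $r$ independent columns of $\Phi$ and condition on the other entries of $u$. Then $\Phi u$ determines the $r$ chosen entries.

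Fano's inequality and (23) give

$$I(v_k;\hat v_k)\ge dLJ\log Q-o(\log Q). \tag{24}$$

Next, write $I(v_{\mathcal U_j};y_j)=H(v_{\mathcal U_j})+H(y_j)-H(v_{\mathcal U_j},y_j)$. By (19), the ranks belonging to the first two terms add up to the rank belonging to the third. That rank is at most $KML$. So (23) gives

$$I(v_{\mathcal U_j};y_j)\le\lambda,\qquad\text{where }\lambda=KML(J'-J)\log Q+O(1). \tag{25}$$

*Step 5: the outer code.* For a listener $j$ and $k\in\mathcal U_j$, put $O_{jk}=(y_j,v_{\mathcal K-k})$. The $v_k$ are independent, and $v_j$ is a function of $y_j$ when $j$ is a receiver. Hence

$$I(v_k;O_{jk})=I(v_k;y_j\mid v_{\mathcal U_j-k})\le\lambda .$$

Treat $L$ slots as one symbol. User $k$ independently draws a codebook $\mathcal C_k$ of length $n_1$, with entries i.i.d. according to the law of $v_k$. Codewords are indexed by the message and by a uniform private index of rate $\lambda+1$. The total rate is $\min_kI(v_k;\hat v_k)-1$. For each codeword symbol, the transmitter draws $u_k$ from its conditional law given $v_k$, and sends it as in Step 4.

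Averaged over the other users' codebooks, their symbols are i.i.d. The channels from $v_k$ to $\hat v_k$ and to $O_{jk}$ are then memoryless with finite alphabets. By the channel coding theorem, the average error probability tends to zero as $n_1\to\infty$.

For secrecy we use channel resolvability [20], [21]. Suppose that a uniformly chosen word of an i.i.d. random codebook is sent over a finite memoryless channel, and that the codebook rate exceeds the input-output mutual information. Then the expected unnormalized divergence of the output law from the i.i.d. output law tends to zero.

Applied to the subcodebook of each message, this gives $I(W_k;O_{jk}^{n_1}\mid\mathcal C_k)\to0$. Given $v_{\mathcal K-k}^{n_1}$, the other users' messages and codebooks are independent of $(W_k,\mathcal C_k,y_j^{n_1})$. Also, $\mathbf Y_j$ is a noisy function of $y_j^{n_1}$. Therefore

$$\begin{aligned}I(W_{\mathcal U_j};\mathbf Y_j\mid\mathcal C_{\mathcal K})&\le\sum_{k\in\mathcal U_j}I(W_k;y_j^{n_1},W_{\mathcal K-k},\mathcal C_{\mathcal K-k}\mid\mathcal C_k)\\&\le\sum_{k\in\mathcal U_j}I(W_k;O_{jk}^{n_1}\mid\mathcal C_k)\ \longrightarrow\ 0 .\end{aligned}$$

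So some choice of codebooks makes all error probabilities and all unnormalized leakages tend to zero. By (22), (24) and (25), each user obtains at least

$$\frac{dJ-KM(J'-J)}{J'+2}$$

DoF with strong secrecy. As $m\to\infty$, we have $J\to\infty$ and $J'/J\to1$, so this tends to $d$. ∎

### E. Proof of Lemma 2

For $\alpha>0$, let $\mu_{M,N}(\alpha)=\max_\Pi(\alpha s-a)$. Equivalently, we may maximize over *aligned families*. These are subspaces $V_k\subseteq\mathbb C^M$ and $I_i\subseteq\mathbb C^N$ with $H_{ik}V_k\subseteq I_i$ for $i\ne k$, where $s$ and $a$ now denote their average dimensions.

Write $(M,N)=(M_-,N_-)+(M_+,N_+)$, where the two vectors are nonnegative and lie on the rays of slopes $\rho_-$ and $\rho_+$. We show that

$$\mu_{M,N}(\alpha)=(\alpha M_--N_-)^++(\alpha M_+-N_+)^+. \tag{26}$$

If $\rho_-=\rho_+$, the right side is $(\alpha M-N)^+$ for every such splitting. Case 1 below uses the dimension count for proper alignment systems [22], and Case 3 uses the reflections of Bernstein, Gelfand and Ponomarev [23].

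*Case 1: $M/N+N/M\le q$.* Let $V$ be canonical, with $\dim V_k=s$ and $\dim A_iV=a$. The reduced echelon bases of these spaces generate a field of transcendence degree at most $K[s(M-s)+a(N-a)]$. Over that field, each of the $Kq$ inclusions $H_{ik}V_k\subseteq A_iV$ imposes $s(N-a)$ independent linear equations on $H_{ik}$. The gains are algebraically independent, so

$$s(M-s)+a(N-a)\ge q\,s(N-a).$$

If $a<sN/M$, then $s>0$ and $a<N$. Dividing by $s(N-a)$ gives

$$q\le\frac{M-s}{N-a}+\frac as<\frac MN+\frac NM,$$

a contradiction. Thus $a\ge sN/M$, and $\mu_{M,N}(\alpha)\le(\alpha M-N)^+$. The zero space or the whole space attains this bound.

*Case 2: $N\ge qM$.* Each matrix $[H_{ik}]_{k\ne i}$ is injective, so $a=qs$ for every product subspace. Hence $\mu_{M,N}(\alpha)=M(\alpha-q)^+$. This is (26) for the splitting $(M,qM)+(0,N-qM)$.

*Case 3: $K\ge3$ and $r_{p+1}\le N/M<r_p$.* We use induction on $p$, with Case 2 as $p=0$. For $p\ge1$, put $M'=qM-N>0$. Then $r_p\le M/M'<r_{p-1}$.

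Write $[H_{ik}]_{k\ne i}=[\Gamma_i\ \Delta_i]$ with $\Gamma_i$ square. Let $\Omega_i$ be an $M'\times M'$ matrix of new algebraically independent numbers. The columns of

$$\begin{bmatrix}-\Gamma_i^{-1}\Delta_i\Omega_i\\ \Omega_i\end{bmatrix}$$

are a basis of the kernel of $[\Gamma_i\ \Delta_i]$. Split this matrix into $M\times M'$ blocks $H'_{ki}$, $k\ne i$. Together with the $\Gamma_i$, these blocks generate the same field as the $\Gamma_i,\Delta_i,\Omega_i$, using the same number of entries. They are therefore generic cross gains for a network with $M'$ transmit and $M$ receive antennas.

Given $V$, put $V_i'=\{w:H'_{ki}w\in V_k\text{ for all }k\ne i\}$. These are the largest transmit spaces of the new network that are aligned with the receive spaces $V_k$. Let $s'$ be their average dimension. Since $\dim A_iV=\sum_{k\ne i}\dim V_k-\dim V_i'$, we have

$$\alpha s-a=s'-(q-\alpha)s .$$

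For $\alpha\ge q$, the whole space is optimal and gives $\alpha M-N$, in agreement with (26). For $\alpha<q$, we get

$$\mu_{M,N}(\alpha)=(q-\alpha)\,\mu_{M',M}\Big(\frac1{q-\alpha}\Big).$$

By induction, each vector $(x,y)$ in the splitting of $(M',M)$ contributes $(\alpha y-(qy-x))^+$ to the right side. The linear map $(x,y)\mapsto(y,qy-x)$ sends $(M',M)$ to $(M,N)$. It sends the rays of slopes $r_p,r_{p-1}$ to those of slopes $r_{p+1},r_p$. This proves (26).

*Case 4: the remaining ratios.* Here the pair $(N,M)$ falls under an earlier case. Taking annihilators turns an aligned family of type $(s,a)$ into one of type $(N-a,M-s)$ for the gains $H'_{ki}=H_{ik}^{\mathsf T}$, and conversely. Hence

$$\mu_{M,N}(\alpha)=\alpha M-N+\alpha\,\mu_{N,M}(1/\alpha).$$

The set $\mathcal R$ is closed under reciprocals, and $x+(-x)^+=x^+$. So (26) follows.

Finally, let $0\le s\le M$ and $a\ge0$. This point is dominated by a point of $\Pi$ exactly when $\mu_{M,N}(\alpha)-\alpha s+a\ge0$ for all $\alpha>0$. By (26), this function is piecewise linear. It tends to $a\ge0$ as $\alpha\to0$, its final slope is $M-s\ge0$, and its only possible breakpoints are $\rho_-$ and $\rho_+$. Nonnegativity at these points is (6). When $\rho_+=\infty$, the second condition of (6) holds automatically. ∎

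### F. Proof of Theorem 3

Let $(s,a)\in\Pi$ and $d$ satisfy (4) and (5). By Lemma 2, (6) holds. Since $\rho_-\le q<K$,

$$K\rho_-d\le K\rho_-s-\rho_-a\le(K-\rho_-)a\le(K-\rho_-)(N-d).$$

This bounds $d$ by the first term of (7). If $\rho_+=\infty$, the bound by the second term is part of (5). Otherwise $\rho_+\le q<K$, and

$$Kd\le Ks-a\le KM-N-\Big(\frac K{\rho_+}-1\Big)(N-a)\le KM-N-\Big(\frac K{\rho_+}-1\Big)d .$$

This bounds $d$ by the second term.

Conversely, let $d$ be the right side of (7). We may assume $d>0$. Put $s=(N+qd)/K$ and $a=N-d$. The two inequalities in (6) then say that $d$ is at most the two terms of (7), so they hold. They also imply $a\ge0$ and $s\le M$. By Lemma 2, a point of $\Pi$ dominates $(s,a)$. Since $Ks-a=Kd$ and $qd\le KM-N$, that point satisfies (4) and (5).

Lemma 1 now gives (7). Setting $\rho_-=\rho_+=N/M$ gives (8). ∎

### G. Proof of Proposition 5

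Since $N/M\in\mathcal R$, we have $N\le qM$. In both parts, $E\le KM$. So $\Pi_E$ contains $\tau(M,N,E)$ for $0\le\tau\le1$.

Put $E'=E$ under (3) alone, and $E'=\max\{E,N\}$ under both requirements. The choice $\tau=KN/(KN+KM-E')$ gives

$$N(1-\tau)=\tau(KM-E')/K=g(E').$$

When $E'\ge N$, we also have $qg(E')\le qg(N)\le KM-N$. Thus $d=g(E')$ is feasible. Part 1 follows, since Theorem 3 gives the matching upper bound.

For part 2, we show that every canonical type satisfies $b\ge sE/M$. If $E=pM$, then $[H_{e1}\cdots H_{ep}]$ is invertible, so $b\ge ps$. In the other case, apply the count of Section VI.E, Case 1, to the inclusions $H_{ek}V_k\subseteq A_eV$. It gives

$$Ks(M-s)+b(E-b)\ge Ks(E-b).$$

If $b<sE/M$, dividing by $Ks(E-b)$ gives $1<M/E+E/(KM)$, contrary to the hypothesis.

By domination, $b\ge sE/M$ holds on all of $\Pi_E$. Lemma 2 gives $a\ge sN/M$. With $\tau=s/M$, the constraints therefore imply $d\le N(1-\tau)$ and $Kd\le\tau(KM-E')$. Eliminating $\tau$ gives $d\le g(E')$. ∎
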